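# Conservative operator surrogates for the Fokker–Planck–Landau equation: a universal accuracy threshold for global regularity, and convergence for all time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Operator learning solvers for the Fokker–Planck–Landau (FPL) equation replace the diffusion matrix and the drift of the collision operator by two separately trained surrogates. In general the learned equation has no H-theorem, its Fisher information is not monotone, and Maxwellians are not stationary. We show that, for Coulomb interactions and surrogates of convolution type, the conservation laws alone make it stable. There is an absolute constant $\varepsilon_0>0$ such that every conservative surrogate with relative kernel error at most $\varepsilon_0$ has a global smooth solution for every nonnegative Schwartz initial datum, however large or concentrated. These solutions converge to the FPL solution uniformly on $[0,\infty)$ as the error tends to zero. Without conservation of energy, there are arbitrarily accurate surrogates for which every nonzero solution blows up.

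*Key words and phrases.* Fokker–Planck–Landau equation, Coulomb potential, operator learning, global regularity, structural stability.

## 1. Introduction

### 1.1. Motivation and main results

The FPL equation describes collisions in a plasma, and most of the cost of simulating it lies in two nonlocal coefficients $D(f)$ and $F(f)$. The opPINN framework of Lee, Jang and Hwang [8] reduces this cost in two steps. Step 1 trains surrogates $D^{nn}$ and $F^{nn}$. Step 2 freezes them and minimizes the residual of the resulting *learned equation*. The error estimate of [8] concerns a given classical solution on a bounded time interval.

The purpose of Step 1 is to train once and then use the same surrogates for new initial data and long times. This raises a basic question. *Is there a fixed accuracy that makes the learned equation globally solvable for all data, and does its solution follow the true one for all time?*

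For Coulomb interactions the question is delicate. Blow-up for the exact equation was excluded by Guillen and Silvestre [4] through monotonicity of the Fisher information. That property uses the precise algebraic form of the collision operator, which separate training destroys. Indeed, Chen [3] found arbitrarily small changes of the equation that do blow up. Perturbing a fixed solution does not answer the question either, because the accuracy required then depends on the datum and on the time interval.

Our contributions are as follows.

- **A universal threshold.** Every conservative convolution surrogate with relative error below an absolute constant has global smooth solutions for all nonnegative Schwartz data. They satisfy a scale-invariant bound that is uniform in time (Theorem 3.3). No entropy inequality is assumed, and the kernels need not be continuous.
- **Convergence for all time.** The learned solutions converge to the FPL solution uniformly in $t\ge0$ (Theorem 3.4).
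- **Conservation cannot be dropped.** In an explicit family of arbitrarily accurate surrogates, the conservative members are globally regular, while any loss of energy causes blow-up from every nonzero datum (Proposition 4.1). Conservation can be imposed after training by an explicit formula (Remark 2.2).

To our knowledge, this is the first global regularity theorem for arbitrary data that covers a whole neighborhood of the Landau–Coulomb operator among conservative operators.

### 1.2. The Fokker–Planck–Landau equation

We write $z=v-w$ and $f_*=f(w)$. The homogeneous FPL equation with Coulomb interactions in $\mathbb R^3$ is
$$\partial_tf=Q(f,f)=\nabla\cdot\big(D(f)\nabla f-F(f)f\big),\tag{1.1}$$
where $D(f)=\Phi*f$, $F(f)=(\operatorname{div}\Phi)*f$, and
$$\Phi(z)=\frac{\Pi(z)}{|z|},\qquad \Pi(z)=\mathrm{Id}-\frac{z\otimes z}{|z|^2},\qquad \operatorname{div}\Phi=-\frac{2z}{|z|^3}.$$
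We also use the potentials $a=|z|^{-1}*f$ and $b=|z|^{-2}*f$.

### 1.3. Physical quantities and the equilibrium state

Equation (1.1) conserves the mass $m(f)=\int f$, the momentum $\int vf$ and the energy $\int|v|^2f$. Its equilibria are the Maxwellians $m(2\pi T)^{-3/2}e^{-|v-u|^2/2T}$.

The Fisher information is $I(f)=\int f|\nabla\log f|^2$. The identity $3m=-\int v\cdot\nabla f$ and Hardy's inequality give
$$9\,m(f)^2\le I(f)\int|v|^2f,\qquad \|b\|_\infty\le I(f).\tag{1.2}$$
The first inequality is an equality exactly for centered Maxwellians.

We measure concentration by the Morrey norm
$$\|f\|_{\mathcal M}=\sup_{y\in\mathbb R^3,\ r>0}r^{-\kappa}\int_{B_r(y)}f,\qquad \kappa=\tfrac74 .$$

### 1.4. Related works

Guillen and Silvestre [4] proved that $I(f)$ decreases for kernels $\alpha(|z|)|z|^2\Pi(z)$ with $r|\alpha'|\le\sqrt{19}\,\alpha$. Ji improved the constant [5] and bounded the dissipation from below by a weighted Hessian of $\log f$ [6]. Xu [11] used a weighted Fisher information to bound $f$ in terms of mass, energy and entropy. These results all use the symmetric form of the Landau operator. Chen [3] obtained blow-up by slightly increasing the reaction term, which destroys conservation of mass and energy.

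On the computational side, Zhao, Burby, Christlieb and Lei [12] learn generalized Landau kernels with the conservation laws and the H-theorem built in. Kim, Son, Kim and Lee [7] prove finite-time error bounds for a neural particle method with a bounded Lipschitz kernel.

Our proof borrows several ideas. The lifting to $\mathbb R^6$ and the inequality on the sphere are from [4]. The weighted identity (A.11) is a form of [11, Lemma 2.1], and Lemma A.5 is a scale-invariant relative of the estimate in [6]. Rescaling to an ancient solution was discussed for the exact equation by Silvestre [10, Section 7]. That strategy alone does not suffice here, since the limit can be a Maxwellian that the perturbation slowly contracts. We exclude this with a family of truncated collision invariants (Lemma A.2).

### 1.5. Outline of the paper

Section 2 describes the surrogates and the learned equation. Section 3 states the main theorems, Section 4 treats explicit examples, and Section 5 concludes. The main theorems are proved in Appendices A and B.

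## 2. Methodology: conservative operator surrogates

### 2.1. Step 1: the surrogate models

The maps $D$ and $F$ are linear and commute with translations. We consider surrogates of the same kind,
$$D^{nn}(f)=\Psi*f,\qquad F^{nn}(f)=\Gamma*f .$$
Here $\Psi$ is an even measurable field of symmetric matrices whose distributional divergence is a function, and $\Gamma$ is an odd measurable vector field. We do not require $\Gamma=\operatorname{div}\Psi$ or $\Psi(z)z=0$. Set $\beta=\operatorname{div}\Psi+\Gamma$.

**Definition 2.1.** Let $\varepsilon\le1$. The surrogate is *$\varepsilon$-accurate* if, almost everywhere, $\Psi\ge\frac12\Phi$ and
$$|z|\,|\Psi-\Phi|+|z|^2\big(|\operatorname{div}\Psi-\operatorname{div}\Phi|+|\Gamma-\operatorname{div}\Phi|\big)\le\varepsilon .\tag{2.1}$$
It is *conservative* if $2\operatorname{tr}\Psi+z\cdot\beta=0$.

**Remark 2.2.** Kernels satisfying only (2.1), with $\varepsilon$ small, can be corrected after training. Take the even part of $\Psi$ and the odd part of $\Gamma$, add $\varepsilon|z|^{-1}\mathrm{Id}$ to $\Psi$, and then replace $\Gamma$ by
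$$\Gamma-(2\operatorname{tr}\Psi+z\cdot\beta)\,z/|z|^2 .$$
The result is conservative and $C\varepsilon$-accurate.

### 2.2. Step 2: the learned equation

The equation whose residual is minimized in Step 2 is
$$\partial_tf=\nabla\cdot\big(D^{nn}(f)\nabla f-F^{nn}(f)f\big).\tag{2.2}$$
A *smooth solution* is a nonnegative solution that is $C^1$ in time with values in the Schwartz space. It satisfies
$$\frac d{dt}\int f\varphi=\frac12\iint ff_*\,\mathcal L\varphi,\qquad 
\mathcal L\varphi=\Psi(z):(\nabla^2\varphi+\nabla^2\varphi_*)+\beta(z)\cdot(\nabla\varphi-\nabla\varphi_*).\tag{2.3}$$
Mass and momentum are always conserved. The surrogate is conservative exactly when $\mathcal L|v|^2=0$.

If $f$ solves (2.2), then
$$\nu f(t_0+\nu t,\ y+\ell v),\qquad \nu,\ell>0,\tag{2.4}$$
solves (2.2) with the kernels $\ell\Psi(\ell z)$ and $\ell^2\Gamma(\ell z)$. Definition 2.1 is invariant under this change.

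## 3. On global regularity and convergence of the learned equation

We first recall two results. Let $\Omega_k=(e_k\times\sigma)\cdot\nabla_\sigma$ be the rotation fields on $S^2$.

**Theorem 3.1** (Guillen–Silvestre [4, Section 9]; see also [5]). *If $P$ is smooth, positive and even on $S^2$, then*
$$\int_{S^2}P\sum_k|\nabla_\sigma\Omega_k\log P|^2\ge\frac{19}4\int_{S^2}P\sum_k|\Omega_k\log P|^2 .$$

**Theorem 3.2** (Carrapatoso–Desvillettes–He [2, Theorem 2], with the Csiszár–Kullback inequality). *Let $f\ne0$ be a global smooth solution of (1.1), and let $M$ be the Maxwellian with the same mass, momentum and energy. Then $\|f(t)-M\|_{L^1}\le C_N(1+t)^{-N}$ for every $N$.*

We also use the local theory of Aronson and Serrin [1]. Suppose $f\ge0$ solves $\partial_tf=\nabla\cdot(A\nabla f-Uf)$ in a parabolic cylinder, with $A$ bounded and uniformly elliptic and $U\in L^\infty_tL^4_v$. Then the $L^1$ norm of $f$ controls a Hölder norm of $f$ on smaller cylinders with the same top.

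Our first main theorem gives the universal threshold.

**Theorem 3.3** (Global regularity). *There are absolute constants $\varepsilon_0>0$ and $C_0$ with the following property. For every conservative $\varepsilon_0$-accurate surrogate and every nonnegative Schwartz function $f_0$, equation (2.2) has a unique global smooth solution with $f(0)=f_0$, and*
$$\sup_{t\ge0}\|f(t)\|_{\mathcal M}\le C_0\|f_0\|_{\mathcal M}.\tag{3.1}$$

*Proof.* See Appendix A. ∎

The second main theorem compares the learned solution with the true one.

**Theorem 3.4** (Convergence for all time). *Let $f_0\ge0$ be a Schwartz function, and let $f$ solve (1.1) with datum $f_0$. For every $\delta>0$ there is $\varepsilon\in(0,\varepsilon_0]$ such that, for every conservative $\varepsilon$-accurate surrogate, the solution $f^\varepsilon$ of (2.2) with datum $f_0$ satisfies*
$$\sup_{t\ge0}\int(1+|v|^2)\,|f^\varepsilon(t,v)-f(t,v)|\,dv\le\delta .$$

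*Proof.* See Appendix B. ∎

**Remark 3.5** (Idea of the proof). We test $f$, at all positions and scales, against a Gaussian and against $1-|v|^2$ truncated at a variable radius $s$. The supremum $Z(f)$ is equivalent to $\|f\|_{\mathcal M}$. Consider a time at which $Z$ reaches a new record.

If the optimal radius $s$ is large, then $f$ has an isolated core. By conservation the core cannot cool itself, and the surrounding particles heat it, so no record occurs.

In the remaining cases, very high records and very accurate surrogates produce an ancient solution of the exact equation, with an added constant diffusion. Its remote past contains a Maxwellian with at least as much mass and Fisher information. By (1.2), that Maxwellian has a larger value of $Z$ than the record, which is a contradiction.

## 4. Results for explicit surrogates

### 4.1. A family with and without conservation

For $\delta>0$ and $q\in\mathbb R$, take $\Psi=\Phi+\delta|z|^{-1}\mathrm{Id}$ and $\Gamma=\operatorname{div}\Phi-q\delta z/|z|^3$. The error in (2.1) is at most $C(1+|q|)\delta$, and the learned equation is
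$$\partial_tf=Q(f,f)+\delta\,\nabla\cdot(a\nabla f-qf\nabla a).\tag{4.1}$$
For $q=1$ the added term is the isotropic operator associated with Krieger and Strain [9].

**Proposition 4.1.** *Fix $q\geq5$, and let $\delta$ be small.*

1. *If $q=5$, all smooth solutions of (4.1) are global. Neither the entropy nor the Fisher information is a Lyapunov functional.*
2. *If $q>5$, every nonzero smooth solution has a finite maximal time $T_*$, and $\|f(t)\|_{\mathcal M}$ is unbounded as $t\to T_*$.*

*Proof.* Here $2\operatorname{tr}\Psi+z\cdot\beta=(5-q)\delta/|z|$, so Theorem 3.3 applies when $q=5$. For a centered Maxwellian $M$, the smooth radial field $a\nabla M-5M\nabla a$ is nonzero for large $|v|$. Hence it is not divergence free, and $M$ is not stationary. At fixed mass, momentum and energy, $M$ is the unique minimizer of both functionals. Both therefore exceed their initial values along the solution starting from $M$.

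Let $q>5$, and normalize the mass to $1$ and the momentum to $0$. By (2.3) and Jensen's inequality, the energy $E$ satisfies
$$E'=-(q-5)\delta\iint\frac{ff_*}{|z|}\le-(q-5)\delta\,(2E)^{-1/2}.$$
Hence $T_*\le E(0)^{3/2}/((q-5)\delta)$. The Morrey norm is unbounded by Lemma A.1. ∎

### 4.2. Rough interaction potentials

Let $\alpha$ be measurable with $|\alpha-1|\le\varepsilon_0/6$, and take $\Psi=\alpha(|z|)\Phi$ and $\Gamma=\operatorname{div}\Psi$. Since $\Phi(z)z=0$, we have $\operatorname{div}\Psi=\alpha\operatorname{div}\Phi$, so this surrogate is conservative and $\varepsilon_0$-accurate.

Thus the Landau equation with interaction potential $\alpha(r)r^{-3}$ does not blow up. In contrast with [4, 5], no condition on $\alpha'$ is needed.

## 5. Conclusion

Global regularity of the Landau–Coulomb equation persists under all sufficiently small conservative changes of its two kernels, including those that destroy the H-theorem. For operator learning, this means that one fixed accuracy and the correction in Remark 2.2 make the equation of Step 2 solvable for all data.

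Our argument uses compactness, so it gives neither a value for $\varepsilon_0$ nor a rate in Theorem 3.4. It also uses linearity of the surrogates, which turns conservation of total energy into an identity for each pair of velocities. Nonlinear encoder–decoder surrogates, such as those in the experiments of [8], are not covered.

## Appendix A. Proof of Theorem 3.3

### A.1. Elementary estimates

Let $f\ge0$ with $\|f\|_{\mathcal M}\le\Lambda$. Constants may depend on $\Lambda$. For $\rho\ge1$ put $\langle v\rangle_\rho=(\rho^2+|v|^2)^{1/2}$, and let $\langle v\rangle=\langle v\rangle_1$. A dyadic decomposition gives
$$\int_{|z|\le r}\frac{f_*\,dw}{|z|^{q}}\le Cr^{\kappa-q}\quad(q<\kappa),\qquad \int_{|z|\ge r}\frac{f_*\,dw}{|z|^{q}}\le Cr^{\kappa-q}\quad(q>\kappa).\tag{A.1}$$
Splitting at $|z|=(\int_Ef)^{1/\kappa}$ and at $|w|=2|v|$, respectively, we get
$$\int_E\frac{f_*\,dw}{|z|}\le C\Big(\int_Ef\Big)^{3/7},\qquad |D(f)(v)-D(f)(0)|+|a(v)-a(0)|\le C|v|^{\kappa-1}.\tag{A.2}$$
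For $j\geq0$, the function $\mathbf 1_{B_{2^{-j}}}*f$ is at most $C2^{-j\kappa}$, and its integral over a unit ball is at most $C2^{-3j}$. Its $L^4$ norm there is thus at most $C2^{-33j/16}$. Multiplying by $4^j$ and summing gives
$$\sup_y\|b\|_{L^4(B_1(y))}\le C.\tag{A.3}$$

For a unit vector $e$ we have $e\cdot\Phi(z)e=\operatorname{dist}(w,v+\mathbb Re)^2/|z|^3$. A tube of radius $r\le R$ carries mass at most $CRr^{\kappa-1}$ inside $B_R$. Therefore
$$\int_{B_R}f\ge m_0>0\quad\Longrightarrow\quad D^{nn}(f)\ge\tfrac12D(f)\ge c(\Lambda,R,m_0)\langle v\rangle^{-3}\,\mathrm{Id}.\tag{A.4}$$

Finally, suppose $|\nabla^2\varphi|\le\omega$ and $|\nabla\varphi|\le\langle v\rangle_\rho\,\omega$, where $\omega$ is comparable to $\omega(v)$ on each ball $B_{\langle v\rangle_\rho/2}(v)$. Then
$$|\mathcal L\varphi|\le C\frac{\omega+\omega_*}{|z|},\qquad\text{and hence}\qquad\Big|\frac d{dt}\int f\varphi\Big|\le C\int fa\,\omega\tag{A.5}$$
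for smooth solutions. If $2|z|\le\max(\langle v\rangle_\rho,\langle w\rangle_\rho)$, this follows from the mean value theorem. Otherwise each term of $\mathcal L\varphi$ is bounded separately.

### A.2. Local existence and continuation

**Lemma A.1.** *For a $1$-accurate surrogate and a nonzero Schwartz datum $f_0\ge0$, there is a unique maximal smooth solution on an interval $[0,T_*)$. Suppose $T\le T_*$ is finite and $\|f(t)\|_{\mathcal M}\le\Lambda$ on $[0,T)$. Then each Schwartz seminorm of $f$ is bounded on $[0,T)$ in terms of $f_0,\Lambda,T$ only, and $T<T_*$.*

*Proof. A priori bounds.* By (A.2), $a$ is bounded, so (A.5) bounds all moments. A fixed ball then contains half of the mass, and (A.4) gives $c\langle v\rangle^{-3}\le D^{nn}(f)\le C$.

Put $E_{k,l}=\int\langle v\rangle^l|\nabla^kf|^2$ and take $l\ge3$. Then
$$E_{0,l}'+cE_{1,l-3}\le C\int\langle v\rangle^{l+3}(1+b^2)f^2 .$$
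On a unit cube, (A.3) and the Gagliardo–Nirenberg inequality give, for $\delta\le1$,
$$\int(1+b^2)f^2\le C\|f\|_{4}^2\le\delta\|\nabla f\|_2^2+C\delta^{-9}\|f\|_1^2 .$$
Take $\delta$ to be a small multiple of $\langle v\rangle^{-6}$ and sum over the cubes. The moment bounds give $E_{0,l}\in L^\infty_t$ and $E_{1,l}\in L^1_t$ for all $l$.

Derivatives of the coefficients fall on $f$. By the Cauchy–Schwarz and Hardy–Littlewood–Sobolev inequalities,
$$\|\Psi*g\|_\infty+\|\Gamma*g\|_6\le C\|\langle v\rangle g\|_2 .\tag{A.6}$$
Also $\|\langle v\rangle^qg\|_3^2\le C\|\langle v\rangle^{2q}g\|_2\|\nabla g\|_2$. Differentiating the equation $k\ge1$ times, we obtain
$$E_{k,l}'+cE_{k+1,l-3}\le CE_{k,l}+C\sum_{j=1}^kE_{j,2}E_{k+1-j,l+3}+C\sum_{j=0}^kE_{j,2}\big(E_{k-j,2l+6}\,E_{k+1-j,0}\big)^{1/2}.$$
Assume inductively that $E_{j,l}\in L^\infty_t$ for $j<k$ and $E_{k,l}\in L^1_t$, for all $l$. After $E_{k+1,0}$ is absorbed on the left, the right side is at most an integrable function times $1+E_{k,l}$. Gronwall's inequality closes the induction.

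*Existence.* Add $\tau\Delta f$ to (2.2), and evaluate the coefficients at time $\max(t-\tau,0)$. This gives a sequence of linear parabolic problems with nonnegative Schwartz solutions and conserved mass.

As long as $t\le1$ and $\|f\|_\infty\le\|f_0\|_\infty+1$, the potentials $a,b$ and the Morrey norm are bounded, and hence so are all moments. The estimates above then hold uniformly in $\tau\le1$, with Gronwall's inequality applied to running suprema. They bound $\partial_tf$, so the $L^\infty$ condition persists for a time independent of $\tau$. Let $\tau\to0$.

Under the hypothesis of the lemma, $f(t)$ has a Schwartz limit as $t\to T$, so the solution can be continued.

*Uniqueness.* Test the equation for $u=f_1-f_2$ with $\langle v\rangle^2u$. Using (A.4), (A.6), the bound $|F^{nn}(f_1)|\le C\langle v\rangle^{-2}$ and the decay of $f_2$, we get $\frac d{dt}\|\langle v\rangle u\|_2^2\le C\|\langle v\rangle u\|_2^2$. ∎

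### A.3. Isolated cores are heated

For $s\ge1$ define
$$\phi_s=\frac{s^6}{s^6+|v|^6},\qquad\sigma_s=1-\phi_s,\qquad\psi_s=(1-|v|^2)\phi_s,\qquad\theta_s=(|v|^2-1)\sigma_s .$$
Since $\psi_s-\theta_s=1-|v|^2$, a conservative surrogate satisfies $\mathcal L\psi_s=\mathcal L\theta_s$.

**Lemma A.2.** *There is an absolute $\varepsilon_1>0$ such that, for all $\Lambda,p>0$ and $s_0\ge1$, some $s_1$ has the following property. Let the surrogate be conservative and $\varepsilon_1$-accurate. Let $f\ge0$ be a Schwartz function with $\|f\|_{\mathcal M}\le\Lambda$ and $\int_{B_1}f\ge1/\Lambda$. If*
$$r\longmapsto\int f\psi_r-\frac pr$$
*attains its maximum over $[s_0,\infty)$ at some $s\ge s_1$, then $\iint ff_*\mathcal L\psi_s<0$.*

*Proof.* By symmetry we integrate over $|w|\le|v|$. Write $r=|v|$, and let $K$ be a large absolute constant.

*Heating pairs.* Suppose $K\langle w\rangle\le\min(r,s)$. At $v$ we have $2r\sigma_s\le\theta_s'\le Cr\sigma_s$ and $|\nabla^2\theta_s|\le C\sigma_s$. Replacing $\Psi(z)$ and $\beta(z)$ by $\Phi(v)$ and $-4v/r^3$, we see that the terms of $\mathcal L\theta_s$ evaluated at $v$ equal
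$$\frac{2\theta_s'}{r^2}-\frac{4\theta_s'}{r^2}+O\Big((\varepsilon_1+K^{-1})\frac{\sigma_s}r\Big).$$
The terms evaluated at $w$ are at most $C\langle w\rangle^6s^{-6}/r\le CK^{-6}\sigma_s(v)/r$. Fix $K$ and $\varepsilon_1$ so that $\mathcal L\theta_s\le-\sigma_s(v)/r$ for all these pairs. Keeping only $w\in B_1$, we find that for $s\ge2K$ they contribute at most $-G/\Lambda$, where
$$G=\int_{|v|\ge2K}\frac{f\sigma_s}{|v|}.$$

*Consequences of maximality.* For $\rho<\rho'$,
$$\psi_\rho-\psi_{\rho'}=(|v|^2-1)\,\sigma_\rho\,\phi_{\rho'}\,\big(1-(\rho/\rho')^6\big).$$
Comparing $s$ with $2s$, and using $|v|^3\phi_{2s}\le8s^3$, gives $p/(2s)\le Cs^3G+Cs^{-6}$. Thus $G\ge cs^{-4}$ for large $s$. Comparing $s$ with $\rho\in[s_0,s/2]$ gives
$$\int_{|v|\ge2}f|v|^2\sigma_\rho\phi_s\le C/\rho .\tag{A.7}$$

*Distant pairs.* Suppose $s<K\langle w\rangle\le r$. Then (A.5) with $\omega=C\phi_s$ gives $|\mathcal L\psi_s|\le C\phi_s(w)\sigma_s(v)/r$. By (A.7) with $\rho=s/2$, these pairs contribute at most $Cs^{-3}G$.

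*Comparable pairs.* Suppose $r<K\langle w\rangle$. Apply (A.5) to both $\psi_s$ and $\theta_s$ and take the better bound:
$$|\mathcal L\psi_s|\le C\phi_s(r)\,\sigma_s(\langle v\rangle)/|z| .$$
Let $r_1\ge s_0+3K$. The pairs with $r\le r_1$ contribute at most $C(r_1)s^{-6}$.

For $r\ge r_1$, let $E_r=\{w:\ r/K<\langle w\rangle,\ |w|\le r\}$. Taking $\rho=\min(r,s/2)$ in (A.7) gives $\int_{E_r}f\le Cr^{-3}\phi_s(r)^{-2}$. By (A.2),
$$\phi_s(r)\int_{E_r}\frac{f_*\,dw}{|z|}\le Cr^{-9/7}.$$
So the pairs with $r\ge r_1$ contribute at most $Cr_1^{-2/7}G$.

Adding the contributions,
$$\frac12\iint ff_*\mathcal L\psi_s\le\Big(-\frac1\Lambda+Cs^{-3}+Cr_1^{-2/7}\Big)G+C(r_1)s^{-6}.$$
Since $G\ge cs^{-4}$, this is negative if we choose first $r_1$ and then $s_1$ large. ∎

### A.4. Ancient limits

**Lemma A.3.** *Let $f_n$ be smooth solutions on $[-T_n,0]$ for $\varepsilon_n$-accurate surrogates, with $\varepsilon_n\to0$. Suppose*
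$$\|f_n(t)\|_{\mathcal M}\le\Lambda,\qquad a_n(0,0)\le\Lambda,\qquad\int f_n(0)\langle v\rangle^{-20}\ge1/\Lambda .$$
*If $\|f_n(-T_n)\|_{\mathcal M}\to0$, then $T_n\to\infty$.*

*Whenever $T_n\to\infty$, a subsequence converges locally uniformly on $(-\infty,0]\times\mathbb R^3$ to a positive function $f$, which is $C^1$ in time with values in $C^\infty$. It solves*
$$\partial_tf=Q(f,f)+D_\infty:\nabla^2f\tag{A.8}$$
*for a constant matrix $D_\infty\ge0$. Moreover $\|f(t)\|_{\mathcal M}\le\Lambda$, and*
$$\sup_{|t|,|v|\le R}a\le CR^{\kappa-1}\quad(R\ge1),\qquad\liminf_{R\to\infty}\ \inf_{|t|\le2R}\int_{B_R}f(t)\ge\int f(0).\tag{A.9}$$

*Proof.* Put $A_\rho(t)=\int f_n\langle v\rangle_\rho^{-1}$. By (A.1), $a_n\le C(\langle v\rangle_\rho^{\kappa-1}+A_\rho)$. Hence (A.5) gives $|A_\rho'|\le C\rho^{\kappa-3}(A_\rho+\rho^{\kappa-1})$. By Gronwall's inequality,
$$a_n(t,v)\le C\langle v\rangle_\rho^{\kappa-1}\qquad\text{for }|t|\le\min(T_n,\rho^{3-\kappa}).$$
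For the same times, (A.5) with $\varphi_\rho=(\rho/\langle v\rangle_\rho)^{20}$ gives
$$\int f_n(t)\varphi_\rho\ge e^{-C|t|\rho^{\kappa-3}}\int f_n(0)\varphi_\rho .$$
If $T_n$ is bounded along a subsequence, this bounds $\|f_n(-T_n)\|_{\mathcal M}$ from below. The first assertion follows.

Take $\rho=R^{9/10}$. By (A.1), $\int_{|v|>R}f_n\varphi_\rho\le CR^{-1/4}$. For large $R$ and $|t|\le2R$ we get
$$\int_{B_R}f_n(t)\ge e^{-CR^{-1/8}}\int f_n(0)\varphi_\rho-CR^{-1/4}.$$
By (A.3) and (A.4), the theory of [1] now applies on compact sets, uniformly in $n$. It gives a locally uniform limit $f$, which is locally Hölder continuous and satisfies (A.9). The local energy inequality gives weak convergence of $\nabla f_n$ in $L^2_{\rm loc}$.

Split $D(f_n)$ with a smooth cutoff in $w$ that equals $1$ on $B_\rho$ and vanishes outside $B_{2\rho}$. The inner part converges. For $|v|\le\rho/2$ and $|t|\le\rho$, the outer part has Lipschitz constant $C\rho^{\kappa-2}$ in $v$ by (A.1), and $C\rho^{2\kappa-4}$ in $t$ by (A.5). Both constants tend to zero as $\rho\to\infty$. Along a subsequence, therefore, $D(f_n)\to D(f)+D_\infty$ locally uniformly, with $D_\infty\ge0$ constant.

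The outer part of $F(f_n)$ is $O(\rho^{\kappa-2})$, so $F(f_n)\to F(f)$. The surrogate errors are at most $\varepsilon_na_n$ and $\varepsilon_nb_n$, which tend to zero locally uniformly. This proves (A.8).

In the limit, the inner parts of the coefficients are at least as regular as $f$. All $v$-derivatives of the outer parts are Lipschitz, again by (A.5). Schauder estimates give the stated smoothness, and the strong maximum principle gives positivity. ∎

### A.5. A local inequality for the Fisher information

In Sections A.5–A.7, $f$ is a limit given by Lemma A.3. Its mass and Fisher information are not yet known to be finite. Set
$$\xi=\nabla\log f,\quad i=f|\xi|^2,\quad H=\nabla^2\log f,\quad N=\xi-\xi_*,\quad\lambda=\frac{N\cdot z}{|z|^2},$$
$$d(v,w)=|\Pi(H-\lambda\,\mathrm{Id})|^2+\frac{|\Pi N|^2}{|z|^2},\qquad\mathcal D(B)=\iint_{B\times B}\frac{ff_*\,d}{|z|}.$$
All cutoffs below take values in $[0,1]$ and are squares of smooth functions with the usual derivative bounds.

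**Lemma A.4.** *Let $\chi$ be a cutoff equal to $1$ on $B_{\rho+h}$ and supported in $B_{\rho+2h}$. Then*
$$\frac d{dt}\int\chi i+c\,\mathcal D(B_\rho)\le\frac Ch\int_{B_{\rho+3h}}b\,i+\frac C{h^2}\int_{B_{\rho+3h}}(a+|D_\infty|)\Big(i+\frac f{h^2}\Big).\tag{A.10}$$

*Proof. An identity.* Let $L=Ax\cdot\nabla$ with $A$ a constant antisymmetric matrix, and let $\alpha\ge0$ satisfy $L\alpha=0$. For a symmetric matrix field $S$, write $S[x,y]=x\cdot Sy$, $S[x]=S[x,x]$ and $S'=LS+SA-AS$. Then
$$L\big(S[\nabla g,\nabla\tilde g]\big)=S'[\nabla g,\nabla\tilde g]+S[\nabla Lg,\nabla\tilde g]+S[\nabla g,\nabla L\tilde g].$$
Let $P=e^u$ and $Y=Lu$. In the direction $\dot P=L(\alpha LP)$ we have $\dot u=L(\alpha Y)+\alpha Y^2$. After integration by parts along $L$, the variation of $\int PS[\nabla u]$ is
$$\int P\big\{-2S[\nabla Y,\nabla(\alpha Y)]-2S'[\nabla u,\nabla(\alpha Y)]-\alpha YS'[\nabla u]\big\}.$$
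Integrating the last term by parts once more, using $PY=LP$, turns this into
$$\int P\big\{-2S[\nabla(\sqrt\alpha\,Y)]+2Y^2S[\nabla\sqrt\alpha]-2YS'[\nabla u,\nabla\alpha]+\alpha S''[\nabla u]\big\}.\tag{A.11}$$

Choose smooth radial functions with $\zeta_1^2+\zeta_2^2=1$, $\zeta_1=1$ for $|z|\le h/2$, and $\zeta_1=0$ for $|z|\ge h$. Split $Q=Q_1+Q_2$ according to $\Phi=\zeta_1^2\Phi+\zeta_2^2\Phi$.

*Near pairs.* On $\mathbb R^6$ take
$$P=ff_*,\quad\alpha=\zeta_1^2|z|^{-3},\quad L_k=(e_k\times z)\cdot(\nabla_v-\nabla_w),\quad S=\operatorname{diag}(\chi\,\mathrm{Id},\chi_*\mathrm{Id}).$$
Then $Q_1=\int\sum_kL_k(\alpha L_kP)\,dw$ and $Y=(Y_k)_k=z\times N$. Since $\nabla\log P=(\xi,\xi_*)$, the contribution of $Q_1$ to $\frac d{dt}\int\chi i$ is half the sum of (A.11) over $k$. The integrations by parts take place on the spheres where $v+w$ and $|z|$ are fixed. All resulting terms are integrable at $z=0$.

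Let $W(v,w)$ be the minimum of $\chi$ on the sphere with diameter $[v,w]$. It is invariant under every $L_k$, and $W\le S\le W+C|z|/h$. Subtracting the invariant matrix $\chi(\frac{v+w}2)\mathrm{Id}$ from $S$ shows that $|S'|+|S''|\le C|z|/h$ for $|z|\le h$. Also
$$|\nabla\sqrt\alpha|^2\le\tfrac92\alpha|z|^{-2}+Ch^{-1}|z|^{-4}\mathbf 1_{|z|\le h}.$$
Up to the first error term in (A.10), the sum of (A.11) is therefore at most
$$\iint WP\Big\{-2|\nabla(\sqrt\alpha\,Y)|^2+9\alpha\frac{|Y|^2}{|z|^2}\Big\}.$$

On each sphere $P$ is even, $L_k=2\Omega_k$, and $|\nabla g|^2\ge2|z|^{-2}|\nabla_\sigma g|^2$. Theorem 3.1 gives
$$2\int P|\nabla(\sqrt\alpha\,Y)|^2\ge19\int P\alpha|Y|^2|z|^{-2}$$
there. Since $19>9$, the contribution of $Q_1$ is, up to the same error, at most
$$-c\iint WP\alpha\big(|\nabla Y|^2+|z|^{-2}|Y|^2\big).$$
Now $|Y|=|z||\Pi N|$ and $\partial_{v_j}Y=z\times(H-\lambda\,\mathrm{Id})e_j+e_j\times\Pi N$. Also $W=1$ for $v,w\in B_\rho$ with $|z|\le h$. This yields the part of $\mathcal D(B_\rho)$ with weight $\zeta_1^2$.

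*Far pairs.* For fixed $w$, take on $\mathbb R^3$
$$P=f,\quad\alpha=\zeta_2^2|z|^{-3},\quad L_k=(e_k\times z)\cdot\nabla_v,\quad S=\chi\,\mathrm{Id}.$$
Then
$$Q_2=\int f_*\sum_kL_k(\alpha L_kf)\,dw-\nabla\cdot(fU),\qquad U=(\zeta_2^2\operatorname{div}\Phi)*f .$$
Here $Y=z\times\xi$, $|S'|\le C|z|/h$ and $|S''|\le C|z|^2/h^2$. By (A.11), the first term of $Q_2$ contributes at most
$$-c\iint\chi ff_*\zeta_2^2\frac{|\Pi H|^2}{|z|}+\frac C{h^2}\int_{B_{\rho+2h}}a\,i .$$
Since $d\le2|\Pi H|^2+C|N|^2/|z|^2$, this yields the rest of $\mathcal D(B_\rho)$, with an error of the same form.

The transport term contributes
$$\int\big(iU\cdot\nabla\chi-2\chi f\,\xi\cdot(\nabla U)\xi-2\chi f\,\xi\cdot\nabla\operatorname{div}U\big),$$
and $|\nabla^jU|\le Ca\,h^{-j-1}$. The constant diffusion contributes at most $\int i\,D_\infty:\nabla^2\chi$. Both are bounded by the last term of (A.10). ∎

### A.6. Coercivity of the dissipation

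Let $\mu(v)$ be the middle eigenvalue of $H(v)$. On unit vectors of the plane $z^\perp$, the quadratic form of $H$ differs from $\lambda$ by at most $\sqrt d$. The min–max principle gives
$$|\mu(v)-\lambda(v,w)|\le\sqrt{d(v,w)}.\tag{A.12}$$

**Lemma A.5.** *Let $E\subset B$ be balls of radii $r$ and $R$, carrying masses $m_E$ and $m_B$. Then*
$$\int_Ef|H-\mu\,\mathrm{Id}|\le C\sqrt{r\mathcal D(B)},\qquad\int_Ef|\mu|\le C\sqrt{\frac{m_E}{m_B}R\,\mathcal D(B)}+Cm_B^{-1/14}\Big(\int_Bi\Big)^{1/2}.$$

*Proof.* Let $e(v)$ be a measurable choice of unit eigenvector of $H$ whose eigenvalue is farthest from $\mu$. Applying $\Pi(H-\lambda\,\mathrm{Id})$ to $e$ and using (A.12) gives $|H-\mu\,\mathrm{Id}|\,|\Pi e|\le C\sqrt d$. With $\ell=e\cdot D(f\mathbf 1_E)e>0$, it follows that
$$\int_Ef\ell\,|H-\mu\,\mathrm{Id}|^2\le C\mathcal D(B).$$
By the Cauchy–Schwarz inequality, the first estimate follows if $n:=\int_Ef/\ell\le Cr$.

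To prove this, center $E$ at the origin and put $\nu=(f\mathbf 1_E/\ell)\,e\otimes e$. Since $\Phi\ge0$,
$$\mathcal E:=\iint\operatorname{tr}\big(\nu\,\Phi(z)\,\nu_*\big)\le\iint_{E\times E}ff_*\frac{e\cdot\Phi(z)e}{\ell^2}=n .$$
On the other hand, $\Phi=\nabla^2|z|$ has Fourier transform $8\pi\,k\otimes k/|k|^4$, so $\mathcal E=c\int|\hat\nu(k)k|^2|k|^{-4}dk$. The matrix $\hat\nu(0)$ has trace $n$, and $|\hat\nu(k)-\hat\nu(0)|\le r|k|n$. For $|k|\le1/(6r)$, the spherical average of $|\hat\nu(k)k|^2$ is thus at least $n^2|k|^2/36$. Hence $cn^2/r\le\mathcal E\le n$, as required.

For the second estimate, (A.12) gives $|\mu|\le\sqrt d+(|\xi|+|\xi_*|)/|z|$. Integrate this against $ff_*/m_B$ over $E\times B$, and use the Cauchy–Schwarz inequality and (A.2). ∎

### A.7. A Maxwellian in the remote past

**Proposition A.6.** *There are $t_j\to-\infty$, $y_j\in\mathbb R^3$ and a Maxwellian $M$ such that $f(t_j,y_j+\cdot)\to M$ in $L^1_{\rm loc}$, and*
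$$m(f(0))\le m(M),\qquad I(f(0))\le I(M).$$

*Proof. Step 1: the Fisher information is finite.* Fix $R$ large, so that $\int_{B_R}f(t)\ge c$ for $|t|\le2R$. For $\varrho\in[1,2]$ set
$$I_\varrho=\int_{B_{\varrho R}}i,\quad\mathcal D_\varrho=\mathcal D(B_{\varrho R}),\quad X_\varrho=R\mathcal D_\varrho+I_\varrho^2,\quad\mathcal X(\varrho)=\frac1R\int_{-\varrho R}^0X_\varrho\,dt .$$
Let $1+\delta\le\varrho\le2-4\delta$, and write $X=X_{\varrho+4\delta}$. For any cutoff $\chi$,
$$\int\chi i=-\int\chi f\operatorname{tr}H+\int f\Delta\chi .\tag{A.13}$$
Together with Lemma A.5 for $E=B=B_{\varrho R}$, this gives
$$I_{\varrho-\delta}^2\le C\big(R\mathcal D_\varrho+I_\varrho+\delta^{-4}\big).\tag{A.14}$$

Next let $y\in B_{(\varrho+3\delta)R}$ and $r\le\delta$. Take a cutoff $\chi$ supported in $E=B_r(y)$ and equal to $1$ on $B_{r/2}(y)$. Hardy's inequality for $\chi f$ and (A.1) give $b(y)\le C\int\chi i+Cr^{\kappa-2}$. Since $m_E\le Cr$, (A.13) and Lemma A.5 imply
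$$b(y)\le C\big(\sqrt{rX}+X^{1/4}+r^{-1/4}\big).$$
Insert this and (A.9) in Lemma A.4, with $\rho=\varrho R$ and $h=\delta R$. For the cutoff of that lemma we obtain
$$R\frac d{dt}\int\chi i+cR\mathcal D_\varrho\le\frac C\delta X^{1/2}\big(\sqrt{rX}+X^{1/4}+r^{-1/4}\big)+\frac C{\delta^2}X^{1/2}+\frac C{\delta^4}.$$
For $r=\vartheta^2\delta^2$ with $\vartheta\in(0,1)$, the right side is at most $C\vartheta X+C_\vartheta\delta^{-4}$. Multiply by a time cutoff that rises from $0$ to $1$ on $[-(\varrho+\delta)R,-\varrho R]$, and integrate:
$$\sup_{[-\varrho R,0]}I_\varrho+\int_{-\varrho R}^0\mathcal D_\varrho\,dt\le C\vartheta\,\mathcal X(\varrho+4\delta)+C_\vartheta\delta^{-4}.\tag{A.15}$$
By (A.14), a bound of the same form holds for $\mathcal X(\varrho-\delta)$. Fixing $\vartheta$ small, we get
$$\mathcal X(\varrho')\le\tfrac1{32}\mathcal X(\varrho'')+C(\varrho''-\varrho')^{-4}\qquad(1\le\varrho'<\varrho''\le2).$$
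Since $\mathcal X(2)<\infty$, iteration along the radii $2-2^{-k}$ gives $\mathcal X(3/2)\le C$, independently of $R$. Return to (A.15) with $\varrho=1.1$ and $\delta=0.1$, and let $R\to\infty$. Writing $\mathcal D(t)$ for the dissipation over $\mathbb R^3$, we conclude that
$$\sup_{t\le0}I(f(t))+\int_{-\infty}^0\mathcal D(t)\,dt\le C.\tag{A.16}$$

*Step 2: choice of times.* By (A.16) there are $t_j\to-\infty$ with $|t_j|\mathcal D(t_j)\to0$. Choose $R_j$ with $R_j/|t_j|\to\infty$ and $R_j\mathcal D(t_j)\to0$. Let $\chi_j$ be the cutoff of Lemma A.4 for $\rho=h=R_j$. Put
$$g_j=\chi_jf(t_j),\qquad m_j=\int g_j,\qquad J_j=\int\chi_j\,i(t_j).$$
By (1.2) and (A.16), $b$ is bounded. So (A.10) gives $\frac d{dt}\int\chi_ji\le C/R_j$ on $[t_j,0]$. With (A.9), this yields
$$\liminf J_j\ge I(f(0))>0,\qquad\liminf m_j\ge m(f(0))>0.\tag{A.17}$$

*Step 3: identification of the limit.* Evaluate everything at $t_j$, and let $\tau_j=-m_j^{-1}\int g_j\mu$. By (A.13) and Lemma A.5,
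$$J_j=3m_j\tau_j+o(1).$$
The Cauchy–Schwarz inequality gives $\iint g_jg_{j*}\sqrt d\le Cm_j\sqrt{R_j\mathcal D(t_j)}=o(m_j)$. Since $\lambda$ is symmetric, (A.12) implies $\iint g_jg_{j*}|\mu-\mu_*|=o(m_j)$, and hence $\int g_j|\mu+\tau_j|=o(1)$. Using $N=\lambda z+\Pi N$, we get
$$\iint g_jg_{j*}\frac{|N+\tau_jz|}{|z|}=o(m_j).\tag{A.18}$$

By (A.18), (A.2) and (A.16),
$$\tau_jm_j\le\frac1{m_j}\iint g_jg_{j*}\frac{|N|}{|z|}+o(1)\le Cm_j^{-1/14}+o(1).$$
The left side is bounded below by a positive constant, so $m_j$ is bounded. Along a subsequence, $m_j\to m>0$ and $\tau_j\to\tau\in(0,\infty)$.

Restricting (A.18) to $|z|\ge r$ gives $\iint_{|z|\ge r}g_jg_{j*}\le C/r+o(1)$. Thus suitable translates $g_j(y_j+\cdot)$ are tight. Their square roots are bounded in $H^1$, so a subsequence converges in $L^1$ to some $g$ of mass $m$.

We may assume that $\chi_j(y_j+\cdot)$ converges in $C^1_{\rm loc}$ to a constant $c_1\le1$. The Morrey bound and $m>0$ force $c_1>0$. Passing to the limit in (A.18) gives
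$$(\nabla_v-\nabla_w+\tau z)(gg_*)=0$$
in distributions. Integrating against a test function in $w$ shows that $\nabla g=-\tau(v-u)g$ for some $u\in\mathbb R^3$. So $g$ is a Maxwellian with $I(g)=3m\tau=\lim J_j$. By (A.17), $M=g/c_1$ has the required properties. ∎

### A.8. End of the proof

Let $c_*=\sup_{\ell>0}\ell^{-\kappa}(1-9\ell^{-2})$, and let $s_0$ be a large absolute constant. Let $\mathcal T$ consist of the functions
$$\varphi_G=\tfrac12c_*e^{-|v|^2/2},\qquad\varphi_s=\frac s{s+1}\psi_s\quad(s_0\le s<\infty),\qquad\varphi_\infty=1-|v|^2 .$$
Define
$$Z(f)=\sup_{\varphi\in\mathcal T,\ y,\ \ell}\ \ell^{-\kappa}\int f(v)\,\varphi\Big(\frac{v-y}\ell\Big)dv,\qquad V(f)=c_*\,m(f)^{1/8}I(f)^{7/8}.$$
Every $\varphi\in\mathcal T$ is at most $C\varphi_G$, so $Z(f)$ is comparable to $\|f\|_{\mathcal M}$.

**Lemma A.7.** *If $M$ is a Maxwellian, then $Z(M)\ge V(M)$. If $f\ge0$ is nonzero and has finite mass and Fisher information, then $\int f\varphi<V(f)$ for every $\varphi\in\mathcal T\setminus\{\varphi_\infty\}$.*

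*Proof.* By (1.2), $\int f\varphi_\infty\le m-9m^2/I\le V(f)$. For a Maxwellian, (1.2) is an equality after centering, and optimizing in $\ell$ gives the first assertion.

Since $e^{-|v|^2/2}\le\min(1,|v|^{-2})$, Hardy's inequality gives $\int f\varphi_G\le\frac12c_*\min(m,I)<V(f)$.

For $\varphi_s$, put $K_0=(2/c_*)^8$. If $m\ge K_0I$, then $\int f\varphi_s\le\int_{B_1}f\le I\le\frac12V(f)$. If $m<K_0I$, then
$$I(f\phi_s)=\int\phi_s\frac{|\nabla f|^2}f-4\int f\sqrt{\phi_s}\,\Delta\sqrt{\phi_s}\le\Big(1+\frac{CK_0}{s^2}\Big)I .$$
Hence $\int f\varphi_s\le\frac s{s+1}V(f\phi_s)\le\frac s{s+1}(1+CK_0s^{-2})V(f)$. This is less than $V(f)$ when $s_0>CK_0$. ∎

*Proof of Theorem 3.3.* By Lemma A.1, it suffices to prove (3.1) on the maximal interval of existence, for $f_0\neq0$. Suppose no constants $\varepsilon_0,C_0$ work. Then for every $n\ge2$ there are a conservative $\frac1n$-accurate surrogate and a smooth solution along which $Z$ reaches $n$ times its initial value.

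On a compact time interval, the parameters $(y,\ell)$ that give at least half the initial value of $Z$ stay in a compact subset of $\mathbb R^3\times(0,\infty)$. The integrals are continuous in $s\in[s_0,\infty]$. So $Z(f(t))$ is continuous and the supremum is attained.

Stop at the first time the level is reached, and rescale by (2.4). We obtain solutions $f_n$ on $[-T_n,0]$ and functions $\varphi^n\in\mathcal T$ with
$$Z(f_n(t))\le1,\quad Z(f_n(-T_n))=\frac1n,\quad\int f_n(0)\varphi^n=1,\quad\frac d{dt}\Big|_{t=0}\int f_n\varphi^n\ge0.\tag{A.19}$$

*The truncation radius is bounded.* The case $\varphi^n=\varphi_\infty$ is impossible, because $\int f_n\varphi_\infty$ is conserved. If $\varphi^n=\varphi_s$, then $\int f_n(0)\psi_r-1/r\le1$ for all $r\ge s_0$, with equality at $r=s$. Also $\int_{B_1}f_n(0)\ge1$. Lemma A.2 and (A.19) give $s\le s_1$ for large $n$.

*The potential is bounded.* We claim that, at $t=0$,
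$$\Pi:\int f_n\nabla^2\varphi^n\le-\tfrac14\tag{A.20}$$
for every orthogonal projection $\Pi$ of rank two.

If $\varphi^n=\varphi_G$, optimality in $\ell$ gives $\int f_n|v|^2\varphi_G=\kappa$. The left side of (A.20) is then at most $\kappa-2=-\frac14$.

If $\varphi^n=\varphi_s$, then $\int f_n\psi_s\ge1$ implies $\int f_n\phi_s\ge1$ and $\int f_n\langle v\rangle^2\phi_s\le2\int f_n\phi_s$. Moreover,
$$|\nabla^2\psi_s+2\phi_s\mathrm{Id}|\le Cs^{-2}\langle v\rangle^2\phi_s .$$
So (A.20) holds when $s_0$ is large.

In both cases $|\nabla\varphi^n|+|\nabla^2\varphi^n|\le C\langle v\rangle^{-5}$. The drift term in (2.3) is therefore at most
$$C\iint f_nf_{n*}\langle v\rangle^{-5}\min(|z|^{-1},|z|^{-2})\le C .$$
In the diffusion term, use (2.1) and (A.2) to replace $D^{nn}(f_n)(v)$ by $D(f_n)(0)=\int\Pi(w)f_n(w)|w|^{-1}dw$. Then (A.19) and (A.20) give
$$0\le-\tfrac14a_n(0,0)+\tfrac Cn\,a_n(0,0)+C .$$
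So $a_n(0,0)$ is bounded for large $n$.

*The contradiction.* Lemma A.3 now gives an ancient limit $f$. For bounded $s$, the test functions are $O(\langle v\rangle^{-4})$, so the Morrey bound lets us pass to local limits in their integrals. Hence $\int f(0)\varphi=1$ for some $\varphi\in\mathcal T\setminus\{\varphi_\infty\}$.

For the same reason, the Maxwellian $M$ of Proposition A.6 inherits from (A.19) the upper bound $1$ for every translate and dilate of $\varphi_G$ and of $\varphi_s$, $s<\infty$. Letting $s\to\infty$ gives $Z(M)\le1$. Lemma A.7 and Proposition A.6 now yield
$$1=\int f(0)\varphi<V(f(0))\le V(M)\le Z(M)\le1 ,$$
which is impossible. ∎

## Appendix B. Proof of Theorem 3.4

We may assume $f_0\ne0$. By (2.4), normalize its mass to $1$, its momentum to $0$ and its energy to $\frac12$. Let $M$ be the corresponding Maxwellian, and write $L^1_k=L^1(\langle v\rangle^kdv)$.

Let $f_n$ be the solutions with datum $f_0$ for any conservative $\varepsilon_n$-accurate surrogates, with $\varepsilon_n\to0$. It suffices to prove that $f_n-f\to0$ in $L^\infty([0,\infty);L^1_2)$. By Theorem 3.3, (A.2) and conservation, at all times
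$$\|f_n\|_{\mathcal M}+\|a_n\|_\infty\le C,\qquad\int_{B_1}f_n\ge\tfrac12 .$$
The same bounds hold for $f$.

By (A.5), the moments of $f$ grow at most polynomially. Interpolation with Theorem 3.2 gives $f(t)\to M$ in $L^1_3$. Define
$$p=1+\sup_{t\ge0}\int|v|^3f(t),\qquad Y_n(t)=\sup_{s\ge1}\ s\int f_n(t)\theta_s .$$
Since $s\theta_s\le|v|^3$, we have $s\int f(t)\theta_s\le p-1$ for all $s$ and $t$. In particular $Y_n(0)\le p-1$.

**Claim.** *If $Y_n\le p$ on $[0,t_n]$, then $f_n(t_n)-f(t_n)\to0$ in $L^1_2$.*

It suffices to argue along subsequences. Suppose first that $t_n\le T$. By Lemma A.1, $f_n$ and $\partial_tf_n$ are bounded in the Schwartz space on $[0,T]$. Every limit solves (1.1), so it equals $f$ by uniqueness. This proves the claim in that case.

Now suppose $t_n\to\infty$. The bound on $Y_n$ gives
$$\int_{|v|\ge s}|v|^2f_n(t)\le C/s\qquad(s\ge2,\ t\le t_n).\tag{B.1}$$
By Lemma A.3, a subsequence of $f_n(t_n+\cdot)$ has an ancient limit $g$. By (B.1), the convergence holds in $L^1_2$ at each time. Each $g(t)$ satisfies (B.1) and has the mass, momentum and energy of $M$.

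Apply Proposition A.6 to $g$. By (B.1), the points $y_j$ are bounded, and the limiting Maxwellian is a translate of $M$. Thus $I(g(0))\le I(M)$, and the equality case of (1.2) forces $g(0)=M$. Since also $f(t_n)\to M$, the claim follows.

To finish, suppose that $Y_n$ reaches $p$ for infinitely many $n$, and let $t_n$ be the first such time. As $s\to\infty$, $s\int f_n(t)\theta_s\to0$ locally uniformly in $t$. So $Y_n$ is continuous, and the supremum at $t_n$ is attained at some $s_n$. We have
$$\frac d{dt}\Big|_{t=t_n}\int f_n\theta_{s_n}\ge0 .$$
Since $\psi_r-\theta_r$ does not depend on $r$, the function $r\mapsto\int f_n(t_n)\psi_r-p/r$ attains its maximum over $[1,\infty)$ at $s_n$. Lemma A.2 shows that $s_n$ is bounded. The claim then gives
$$p=s_n\int f_n(t_n)\theta_{s_n}\le p-1+o(1),$$
which is impossible.

Hence $Y_n<p$ on $[0,\infty)$ for all large $n$. The claim therefore applies to every sequence $t_n$, which proves the theorem. ∎

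## References

[1] D. G. Aronson and J. Serrin, *Local behavior of solutions of quasilinear parabolic equations*, Arch. Rational Mech. Anal. 25 (1967), 81–122.

[2] K. Carrapatoso, L. Desvillettes and L. He, *Estimates for the large time behavior of the Landau equation in the Coulomb case*, Arch. Ration. Mech. Anal. 224 (2017), 381–420.

[3] J. Chen, *Nearly self-similar blowup of the slightly perturbed homogeneous Landau equation with very soft potentials*, arXiv:2311.11511.

[4] N. Guillen and L. Silvestre, *The Landau equation does not blow up*, Acta Math. 234 (2025); arXiv:2311.09420.

[5] S. Ji, *Bounds for the optimal constant of the Bakry–Émery $\Gamma_2$ criterion inequality on $\mathbb RP^{d-1}$*, arXiv:2408.13954.

[6] S. Ji, *Dissipation estimates of the Fisher information for the Landau equation*, arXiv:2410.09035.

[7] M. Kim, S.-J. Son, Y. Kim and D. Lee, *A physics-informed, global-in-time neural particle method for the spatially homogeneous Landau equation*, arXiv:2603.10874.

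[8] J. Y. Lee, J. Jang and H. J. Hwang, *opPINN: Physics-informed neural network with operator learning to approximate solutions to the Fokker–Planck–Landau equation*, arXiv:2207.01765.

[9] J. Krieger and R. M. Strain, *Global solutions to a non-local diffusion equation with quadratic non-linearity*, Comm. Partial Differential Equations 37 (2012), 647–689.

[10] L. Silvestre, *Regularity estimates and open problems in kinetic equations*, arXiv:2204.06401.

[11] L. Xu, *Macroscopic $L^\infty$ bounds for the homogeneous Landau–Coulomb equation*, arXiv:2611.17000.

[12] Y. Zhao, J. W. Burby, A. Christlieb and H. Lei, *Data-driven construction of a generalized kinetic collision operator from molecular dynamics*, arXiv:2503.24208.
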